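# SYNCHRONOUS BOLTZMANN MACHINES : THIRD-ORDER INTERACTIONS AND EXACT EMULATION OF POSITIVE AUTOMATA

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In [Az], Azencott studied two stochastic dynamics attached to one energy function with interactions of arbitrary order. Under *sequential* updating, the equilibrium is the Gibbs distribution $G$. Under *synchronous* updating, it is another distribution $M$. For pairwise interactions the synchronous chain is reversible and $M$ has a closed form ([K.V.], [Pe], [Az]). For cliques of three neurons or more no formula for $M$ was available, and the learning rule of [Az] rests on an infinite series of delayed correlations.

This suggests a question: *what does a synchronous machine of high order retain from having an energy?* One would expect it to retain a good deal. Its local rules are the conditional laws of a single distribution, so a neuron cannot listen to another without acting back on it. At positive temperature every configuration occurs, so this reaction cannot be confined to configurations that are never visited.

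We prove that *every probabilistic cellular automaton with positive transition probabilities is emulated, with no error, by a synchronous machine whose cliques have at most three neurons*. The machine has hidden neurons with finitely many states, and it is observed through a local readout once every $\tau$ steps. The delay $\tau$, the weights and the cost per site are bounded in terms of the alphabet, the degree and the smallest local transition probability of the automaton. The same machine is very simple when run sequentially: its Gibbs distribution is finitely dependent, and it mixes in a logarithmic number of sweeps. Order three is optimal, since pairwise machines emulate only reversible chains.

We draw four consequences.

- Every positive stochastic matrix is emulated, in the same sense, by *three neurons* with large enough state sets (§7).
- With hidden neurons and one local readout, *the two equilibria can be prescribed independently*. On a finite set of sites, the image of $G$ may be any positive Gibbs field with local interactions, and the image of $M$ the equilibrium of any positive automaton (§8).
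- On the line, some energy $\sum_i J(x_{i-1},x_i,x_{i+1})$ has *several synchronous equilibria*. For another such energy, *no synchronous equilibrium is given by a finite transfer matrix* (§9).
- *Long delays cannot be removed from synchronous learning.* At order two, the statistics of the score and of a clique at two successive instants determine the gradient for that clique. At order three, no fixed window in space and time determines even its sign (§10).

The main idea is to make each neuron absorb the reaction of its listeners in private bits. A neuron that moves alone is then completely hidden from them. When two neurons move simultaneously a cross term survives, and this term travels in one direction only.

The closest results we know are those of Stahl, Lake and Khemani [S.L.K.], which follow [Z.M.Y.Z.]. They simulate arbitrary automata up to an arbitrarily small error, using a time-periodic Hamiltonian or, in continuous time, two heat baths. Here the energy is static, there is one temperature, the only drive is the simultaneity of the updates, and the error is zero. Zhu and Chen [Z.C.] produce arbitrary local fields from symmetric state-dependent couplings on triangles, but such fields need not come from the conditional laws of any distribution. Younes [Yo] proved approximation results for the equilibria of synchronous machines, and [G.L.G.G.] compares the two dynamics on bipartite graphs.

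Two ingredients have familiar relatives. Independent clique activities occur in the three-spin model of [N.M.], and our cross term resembles the one used to multiply additively shared secrets [Be].

## 2. MACHINES, AUTOMATA AND EMULATION

A *machine* consists of a finite set $S$ of neurons with finite state sets $A_s$, a family $K$ of subsets of $S$ called *cliques*, and an energy
$$U(x)=\sum_{C\in K}w_C\,J_C(x_C),\qquad x\in\Omega=\prod_{s\in S}A_s .$$
The number $J_C(x)$ is the *activity* of $C$. The *order* of the machine is the largest cardinal of a clique. Distances refer to the graph in which two neurons are adjacent when they share a clique.

We absorb the temperature in the weights, so that $G(x)$ is proportional to $e^{-U(x)}$. In [Az] all the $A_s$ are equal. This can always be arranged by giving the neurons extra coordinates on which $U$ does not depend.

To *update* $s$ is to redraw $x_s$ from its conditional law $G_s(\cdot\,|\,x_{S-s})$ under $G$. The *sequential dynamics* repeats a *sweep*, which updates each neuron once in a fixed order. The *synchronous dynamics* is the Markov chain $(X^n)$ with transition matrix
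$$Q(x,y)=\prod_{s\in S}G_s(y_s\,|\,x_{S-s}), \tag{2.1}$$
and $M$ is its stationary distribution.

We recall what happens at order at most two. Put $\tilde a_C(x,y)=J_C(x_s,y_t)+J_C(y_s,x_t)$ if $C=\{s,t\}$, and $\tilde a_C(x,y)=J_C(x_s)+J_C(y_s)$ if $C=\{s\}$. As a function of $y$, $Q(x,y)$ is proportional to $\exp[-\sum_C w_C\tilde a_C(x,y)]$, which is symmetric in $x,y$. Hence
$$M(x)\,Q(x,y)=\text{const}\cdot\exp\Big[-\sum_C w_C\,\tilde a_C(x,y)\Big], \tag{2.2}$$
and the chain is reversible.

An *automaton* consists of a finite set $I$ of sites, a finite alphabet $B$, neighbourhoods $N_i\subset I$ with $i\in N_i$, and a transition matrix on $B^I$ of the form
$$P(\xi,\zeta)=\prod_{i\in I}p_i(\xi_{N_i},\zeta_i), \tag{2.3}$$
where each $p_i$ is a stochastic matrix. It has *type* $(B,\Delta,\delta)$ if $|N_i|\le\Delta$ for all $i$, each site lies in at most $\Delta$ neighbourhoods, and all entries of the $p_i$ are at least $\delta>0$. Below, *bounded* means bounded in terms of the type alone.

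A machine is *local* if:

- its neurons are distributed among the sites, with a bounded number at each site;
- the numbers $|A_s|$ and $|w_CJ_C|$ are bounded;
- each clique lies within the sites of one neighbourhood $N_i$.

A *readout* is a surjective map $\phi:\Omega\to B^I$. It is *local* if $\phi_i$ depends only on the neurons at site $i$. The machine *emulates $P$ with delay $\tau$* if
$$\operatorname{Prob}\big[\phi(X^\tau)=\zeta\,\big|\,X^0=x\big]=P(\phi(x),\zeta)\qquad\text{for all }x\in\Omega,\ \zeta\in B^I. \tag{2.4}$$
In that case $(\phi(X^{n\tau}))_{n\ge0}$ is a Markov chain with matrix $P$ for every initial configuration, and $\phi$ maps $M$ to the stationary distribution of $P$.

**2.5. THEOREM.—** *Let $P$ be an automaton of type $(B,\Delta,\delta)$. There are a local machine of order three and a local readout $\phi$ with the following properties.*

*(i) The synchronous dynamics emulates $P$ with a bounded delay.*

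*(ii) Under $G$, the $\phi_i$ are independent and identically distributed, and any two sets of neurons at distance at least $4$ are independent.*

*(iii) For every sweep order and every initial configuration, the law after $n$ sequential sweeps is within $c\,|I|\,\rho^n$ of $G$ in total variation. The constants $c<\infty$ and $\rho<1$ depend only on the type.*

The proof occupies §§3 to 7.

## 3. RELAY MACHINES

We write $\oplus$ for addition modulo 2. In a *relay machine* every clique is a singleton or a triple, and has a distinguished element $h(C)$ called its *head*. The other two neurons of a triple are its *tails*. A neuron may be the head of some cliques and a tail of others.

The state of neuron $s$ consists of one bit $x_{s,C}$ for each clique $C$ containing $s$. We call $x_{h(C),C}$ the *head bit* of $C$. The *signal* of $s$ is
$$\sigma_s(x)=\bigoplus_{C\,:\,h(C)=s}x_{s,C}. \tag{3.1}$$
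Activities take the values 0 and 1. For $C=\{s\}$ we set $J_C(x)=x_{s,C}$. For a triple with head $h$ and tails $t,t'$ we set
$$J_C(x)=x_{h,C}\oplus x_{t,C}\oplus x_{t',C}\oplus\sigma_t(x)\,\sigma_{t'}(x). \tag{3.2}$$
The *noise level* of $C$ is $\varepsilon_C=1/(1+e^{w_C})$.

**3.3. LEMMA.—** *Let $x'$ be obtained from $x$ by updating $s$. Whatever $x$ is, the bits $\beta_{s,C}=J_C(x')$, for $C\ni s$, are independent Bernoulli variables with parameters $\varepsilon_C$. They determine $x'$ as follows. If $s$ is the head of $C$, then*
$$x'_{s,C}=x_{s,C}\oplus J_C(x)\oplus\beta_{s,C}. \tag{3.4}$$
*If $s$ is a tail of $C$, and $t$ is the other tail, then*
$$x'_{s,C}=x_{s,C}\oplus J_C(x)\oplus\beta_{s,C}\oplus\big(\sigma_s(x')\oplus\sigma_s(x)\big)\sigma_t(x). \tag{3.5}$$

*Proof.—* Both formulas follow by comparing $J_C(x')$ with $J_C(x)$. Given the $\beta_{s,C}$, formula (3.4) determines the new head bits of $s$, hence $\sigma_s(x')$. Formula (3.5) then determines its other bits. Thus, for fixed $x_{S-s}$, the map $x'_s\mapsto(\beta_{s,C})_{C\ni s}$ is injective, and by cardinality it is bijective. The probability of $x'_s$ is proportional to $\prod_{C\ni s}e^{-w_C\beta_{s,C}}$, which proves the claim. ∎

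**3.6. Coordinates**

Choose in each triple one of the tails, and call it the *first* tail. The bits of the triple held by its head and by its first tail will be called its *free bits*.

*The activities and the free bits form a system of coordinates on $\Omega$.* Indeed, give them arbitrary values. All head bits are then known, hence all signals, and (3.2) determines the remaining bit of each triple.

We shall also need a way of reducing the number of neurons, valid for any machine.

**3.7. LEMMA.—** *Partition $S$ into classes, none of which contains two adjacent neurons, and regard each class as a single neuron. This changes neither $G$ nor $Q$, and does not increase the order. A sweep of the new machine is a sweep of the old one.*

*Proof.—* Given the configuration outside a class, the neurons of the class are independent under $G$, with laws $G_s(\cdot\,|\,x_{S-s})$. These laws do not depend on the states inside the class. ∎

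## 4. RELAY MACHINES IN THE SEQUENTIAL CASE

**4.1. PROPOSITION.—** *Under the Gibbs distribution of a relay machine, the activities are independent Bernoulli variables with parameters $\varepsilon_C$, and sets of neurons at distance at least $4$ are independent. Put $\gamma=\min_C2\varepsilon_C(1-\varepsilon_C)$. For every sweep order and every initial configuration, the law after $2n+3$ sweeps is within $2|K|(1-\gamma)^n$ of $G$ in total variation.*

*Proof.—* In the coordinates 3.6, $G$ is a product measure with the stated marginals for the activities. The state of $s$ is a function of the coordinates of the cliques that contain $s$ or a neighbour of $s$. Two neurons at distance at least 4 have no such clique in common. This proves the first assertion.

Now fix the sweep order. In each triple, take as first tail the one that is updated first after the head. The neurons of the triple are then visited cyclically: head, first tail, second tail.

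Couple two copies of the chain as follows. When $s$ is updated, the two copies use the same draw $\beta_{s,C}$, with one exception. If $x_{s,C}$ is a free bit on which the copies disagree, they use independent draws.

After the first sweep, the bits of singletons agree forever. Second tails always use common draws. So from the second sweep on, the head of a triple $C$ finds the same value of $J_C$ in both copies. By (3.4), agreement of its head bit then persists, and a disagreement disappears with conditional probability at least $\gamma$ at each sweep. Hence, outside an event of probability at most $|K|(1-\gamma)^n$, all head bits agree from the end of sweep $n+1$ on.

Suppose that they do. All signals then agree, and heads use common draws from sweep $n+2$ on. From sweep $n+3$ on, the first tail of $C$ therefore finds the same $J_C$ in both copies, and the last term of (3.5) is also the same. The preceding argument now applies to the bits of first tails. Outside a further event of probability at most $|K|(1-\gamma)^n$, they all agree from the end of sweep $2n+2$ on.

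In sweep $2n+3$ all draws are then common, so at its end the activities agree as well. By 3.6 the two configurations coincide. It remains to start one copy from $G$, which is invariant. ∎

## 5. RELAY MACHINES IN THE SYNCHRONOUS CASE

Let $\beta^n_{s,C}=J_C(X^n_{C-s},X^{n+1}_s)$ be the draws made by neuron $s$ between times $n$ and $n+1$. By Lemma 3.3 and (2.1), these *noise bits* are mutually independent and independent of $X^0$. Their ordinary sum over $s\in C$ is the transition activity of $C$ in the sense of [Az]. Define the *flip* of $s$ by
$$Z^n_s=\sigma_s(X^{n+1})\oplus\sigma_s(X^n).$$

**5.1. PROPOSITION.—** *For every neuron $s$,*
$$Z^n_s=\bigoplus_{C\,:\,h(C)=s}\big(J_C(X^n)\oplus\beta^n_{s,C}\big). \tag{5.2}$$
*For a singleton $C=\{s\}$ we have $J_C(X^{n+1})=\beta^n_{s,C}$. For a triple $C$ with tails $t,t'$,*
$$J_C(X^{n+1})=Z^n_t\,Z^n_{t'}\oplus\bigoplus_{s\in C}\beta^n_{s,C}. \tag{5.3}$$

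*Proof.—* Summing (3.4) gives (5.2), and the case of singletons is a definition. For (5.3), write $x=X^n$ and $y=X^{n+1}$, and add the three bits $J_C(x_{C-s},y_s)$. Each old bit $x_{s,C}$ occurs twice and cancels, so
$$\bigoplus_{s\in C}\beta^n_{s,C}=\bigoplus_{s\in C}y_{s,C}\ \oplus\ \sigma_t(x)\sigma_{t'}(x)\oplus\sigma_t(y)\sigma_{t'}(x)\oplus\sigma_t(x)\sigma_{t'}(y).$$
Adding $J_C(y)$ cancels the bits $y_{s,C}$ and supplies the fourth product $\sigma_t(y)\sigma_{t'}(y)$. The four products add up to $Z^n_tZ^n_{t'}$. ∎

The cliques of which $s$ is a tail do not appear in (5.2). Thus *flips pass from tails to heads, and never in the other direction*. This holds in every configuration and for all weights.

## 6. EXACT REALIZATION OF A POSITIVE MATRIX

Proposition 5.1 turns a relay machine into a noisy circuit. This circuit has no constant 1 at its disposal, and its initial state is arbitrary. We show that it can nevertheless realize any positive stochastic matrix exactly.

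**6.1. Modules**

A *module* of depth $d\ge2$ is a collection of neurons, singletons and triples, in which each neuron has a *level* in $\{0,\dots,d\}$ and a *colour* in $\mathbf Z/3$. Each triple has three different colours, and its tails lie one level below its head. There are three kinds of neurons:

- *inputs*, $k$ in number, which lie at level 0 and head no clique of the module;
- *sources*, which lie at level 0 or 1 and head exactly one clique, a singleton;
- *gates*, which lie at positive levels and head only triples.

A source whose singleton has weight 0 is called a *coin*. All sources at level 0 are required to be coins. Level $d$ consists of $l$ gates, the *outputs*, each of which heads exactly one triple.

A relay machine *contains* the module if it includes its neurons and cliques, each input heads exactly one clique (its *port*), and the sources and gates head no further cliques. We give the ports and the triples of the module a common noise level $\varepsilon$.

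The *input word* $u\in\{0,1\}^k$ lists the activities of the ports at time 0. The *output word* lists the activities, at time $d$, of the triples headed by the outputs.

For a neuron $s$ at level $j<d$, call $z_s=Z^j_s$ its *value*. By Proposition 5.1:

- an input has the value $J_C(X^0)\oplus\beta^0_{s,C}$, where $C$ is its port;
- a coin at level 0 has a fair random value, whatever $X^0$ is;
- a source at level 1, with singleton $C$, has the value $\beta^0_{s,C}\oplus\beta^1_{s,C}$, a Bernoulli variable whose parameter $\theta=2\varepsilon_C(1-\varepsilon_C)$ can be any number in $(0,\frac12]$;
- a gate at level $j<d$ has the value
$$z_s=\bigoplus_{C\,:\,h(C)=s}\Big(z_tz_{t'}\oplus\beta^j_{s,C}\oplus\bigoplus_{r\in C}\beta^{j-1}_{r,C}\Big), \tag{6.2}$$
where $t,t'$ denote the tails of $C$.

Each letter of the output word is $z_tz_{t'}\oplus\bigoplus_{r\in C}\beta^{d-1}_{r,C}$ for the corresponding triple $C$.

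Given $X^0$, the law of the output word therefore depends only on $u$. We denote it by $R(u,\cdot)$. The matrix $R$ depends on the module, on $\varepsilon$ and on the weights of the sources, and not on the rest of the machine. Only noise bits of cliques headed by neurons of the module are involved. Hence *modules with no neuron in common have independent output words, given $X^0$*.

**6.3. PROPOSITION.—** *Fix $k,l\ge1$, $\delta>0$, and colours for the inputs and outputs. For every large enough $d$ there are a module of depth $d$ and $\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $p$ be a stochastic matrix from $\{0,1\}^k$ to $\{0,1\}^l$ with entries at least $\delta$. Then the weights of the sources can be chosen, in a compact interval depending only on $k,l,\delta$, so that $R=p$.*

*Proof.—* Call *ideal* the values obtained by setting to zero the noise bits of the ports and of the triples. A *trio* is a set of three gates of the same level and different colours whose ideal values are always equal.

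*Step 1: computing with trios.* Consider trios at one level, with ideal values $z_1,\dots,z_r$, and a set $F$ of pairs $(a,b)$ with $a\le b\le r$. At the next level create one gate of each colour $c$. For each $(a,b)\in F$, let it head a triple whose tails are the gate of colour $c+1$ in trio $a$ and the gate of colour $c+2$ in trio $b$. The new gates form a trio with ideal value $\bigoplus_{(a,b)\in F}z_az_b$.

Since $z_az_a=z_a$, one level can copy, add and multiply. A Boolean function that vanishes at the origin is a sum of nonconstant monomials. So any finite list of such functions of $z_1,\dots,z_r$ is computed by trios at any sufficiently high level.

*Step 2: creating trios.* Let $s$ be an input or a source, at level $j$, with ideal value $z$. Take two new coins at level $j$, of the two other colours, with values $e,e'$.

At level $j+1$, create three gates whose pairs of tails are the three pairs among these neurons. They have different colours, and their ideal values are $ze$, $ze'$ and $ee'$. Repeat this operation on the three new gates. The product of any two of their values is $zee'$. We thus obtain, at level $j+2$, a trio with ideal value $zee'$.

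*Step 3: approximate realization.* Choose $m$ such that
$$k(3/4)^m\le\delta/4,\qquad(7/8)^m\le\delta/2 .$$
Apply Step 2 $m$ times to each input, and copy the resulting trios to level 3. For each input, take the logical OR of its $m$ ideal values. This gives a word $\hat u$, which differs from $u$ with probability at most $\delta/4$.

For each $u'\in\{0,1\}^k$ and each binary word $v$ of length less than $l$, create $m$ sources at level 1 with a common parameter $\theta(u',v)$. Apply Step 2 once to each of them, and let $\omega(u',v)$ be the OR of the $m$ ideal values obtained. The bits $\omega(u',v)$ are independent of each other and of $\hat u$, with parameters $1-(1-\theta(u',v)/4)^m$. Define recursively
$$v_{j+1}=\omega(\hat u,v_1\cdots v_j),\qquad 0\le j<l .$$

Each $v_j$ is a Boolean function of the trios at level 3, and vanishes when they all vanish. By Step 1 it is the ideal value of a trio at level $d-1$, if $d$ is large. Let the $j$-th output head the triple whose tails are the two gates of this trio with colours different from its own. The module is now fixed, and its ideal output word is $v_1\cdots v_l$.

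Let $\mathcal D$ be the compact convex set of stochastic matrices $q$ with $\|q-p\|\le\delta/2$, where $\|\cdot\|$ is the largest absolute value of an entry. For $q\in\mathcal D$, let $\alpha(u',v)$ be the conditional probability under $q(u',\cdot)$ that the prefix $v$ is followed by 1. It lies in $[\delta/2,1-\delta/2]$. Tune the sources by
$$\theta(u',v)=4\big[1-(1-\alpha(u',v))^{1/m}\big].$$
By the choice of $m$, this number lies in $(0,\frac12]$. The corresponding nonnegative weight depends continuously on $q$, and stays in a compact interval determined by $m$ and $\delta$.

With this tuning, the ideal output word has law $q(\hat u,\cdot)$ given $\hat u$. Let $\nu$ be the number of noise bits that were set to zero, and put $\varepsilon_0=\delta/(4\nu)$. The true output word differs from the ideal one with probability at most $\nu\varepsilon\le\delta/4$. The matrix $R_q$ realized with this tuning therefore satisfies
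$$\|R_q-q\|\le\delta/2\qquad\text{for all }q\in\mathcal D. \tag{6.4}$$

*Step 4: exact realization.* The entries of $R_q$ are polynomials in the parameters $\theta(u',v)$, so they are continuous in $q$. The matrix $p+q-R_q$ has row sums 1. By (6.4) it is within $\delta/2$ of $p$, so its entries are positive. Thus $q\mapsto p+q-R_q$ is a continuous map of $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point $q$, and then $R_q=p$. ∎

## 7. EMULATION OF AUTOMATA

A site of an automaton is read by several neighbours, and their new states must be conditionally independent. An error in reading a port would be shared by all of them. We avoid this by splitting each step of the automaton into two stages.

For $0<\eta<1$, let $\Gamma$ be the stochastic matrix on $B$ which, with probability $\eta$, replaces a letter by a uniform one. It is invertible, the rows of $\Gamma^{-1}$ add up to 1, and $\Gamma^{-1}$ tends to the identity as $\eta\to0$.

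*Proof of Theorem 2.5.—* Choose a surjection $\kappa:\{0,1\}^b\to B$. Lift the automaton by applying $\kappa$ to the arguments of $p_i$ and spreading the probability of each new letter uniformly over its preimages. The lifted automaton is mapped to $P$ by $\kappa$, and its local transition probabilities are at least $2^{-b}\delta$. So we may assume that $B=\{0,1\}^b$.

Choose $\eta$, depending only on the type, so small that all entries of the matrices
$$\tilde p_i=(\Gamma^{-1})^{\otimes N_i}\,p_i$$
are at least $\delta/2$. These matrices are then stochastic. We use two families of modules.

- The *broadcast module* of site $j$ receives $\xi_j$. For each $i$ with $j\in N_i$, it outputs a letter $\xi_{ji}$. These letters are independent, with law $\Gamma(\xi_j,\cdot)$.
- The *update module* of site $i$ receives $(\xi_{ji})_{j\in N_i}$, and outputs a letter according to $\tilde p_i$.

The entries of the broadcast matrices are at least $(\eta/|B|)^\Delta$, and only a bounded number of pairs $(k,l)$ occur. Proposition 6.3 therefore realizes all these matrices with a common depth $d$ and a common $\varepsilon$, both depending only on the type. We give all inputs and outputs the colour 0.

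Identify the outputs that carry $\xi_{ji}$ with the corresponding inputs of update module $i$. Identify the outputs of update module $i$ with the inputs of broadcast module $i$. Each input now heads exactly one clique, a triple of noise level $\varepsilon$. We obtain a relay machine that contains all the modules.

Place at site $i$ the neurons of broadcast module $i$, and those of update module $i$ other than its inputs. Let $\phi_i(x)$ list the activities of the $b$ output triples of update module $i$. The machine and $\phi$ are local, and $\phi$ is surjective by 3.6.

The broadcast modules are pairwise disjoint, and so are the update modules. Apply 6.1 to the first family between times 0 and $d$, and to the second between times $d$ and $2d$. If $\phi(x)=\xi$, the Markov property gives
$$\operatorname{Prob}\big[\phi(X^{2d})=\zeta\,\big|\,X^0=x\big]=\sum_{(\xi_{ji})}\ \prod_i\Big[\tilde p_i\big((\xi_{ji})_{j\in N_i},\zeta_i\big)\prod_{j\in N_i}\Gamma(\xi_j,\xi_{ji})\Big]=\prod_ip_i(\xi_{N_i},\zeta_i).$$
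This is (i), with $\tau=2d$. Assertions (ii) and (iii) follow from Proposition 4.1, since $|K|/|I|$ and the weights are bounded. ∎

**7.1. Remark**

In this proof $\varepsilon$ may be any sufficiently small positive number, and $\kappa(0)$ may be any prescribed letter. Under $G$, each $\phi_i$ equals $\kappa(0)$ with probability at least $1-b\varepsilon$.

**7.2. COROLLARY.—** *A finite stochastic matrix is emulated by some machine, with some delay, if and only if all its entries are positive. In that case three neurons suffice. If it is emulated by a machine of order at most two, it is reversible.*

*Proof.—* Positivity is necessary because $Q$ is positive and $\phi$ is surjective. Conversely, a positive matrix is an automaton with one site. In the machine built above, adjacent neurons have different colours, so Lemma 3.7 merges it into three neurons. At order at most two, (2.2) shows that the stationary law of $(X^0,X^\tau)$ is symmetric. The same then holds for its image under $\phi$. ∎

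## 8. PRESCRIBING BOTH EQUILIBRIA

In Theorem 2.5 the sequential equilibrium of the readout is a product measure. It can be replaced by an arbitrary positive Gibbs field without changing the synchronous equilibrium.

**8.1. THEOREM.—** *Let $P$ be an automaton of type $(B,\Delta,\delta)$, with stationary distribution $\pi$. Let $\mu(\xi)$ be proportional to $\prod_if_i(\xi_{N_i})$, where $\delta\le f_i\le1$. There are a local machine of order three and a local readout which maps $G$ to $\mu$ and $M$ to $\pi$.*

*Proof.—* Identify $B$ with a cyclic group. Define an automaton $\hat P$ with letters $(c_i,\chi_i)\in\{0,1\}\times B$. For each $a\in B$, site $i$ moves to $(0,a)$ with probability $\delta/2$, and to $(1,a)$ with probability $p_i(\chi_{N_i},a)-\delta/2$. The component $\chi$ evolves according to $P$. Emulate $\hat P$ by Theorem 2.5, with $\kappa(0)=(0,0)$.

Add a second machine, disjoint from the first, whose configuration includes a letter $\psi_i\in B$ at each site. It will be specified below. The two machines are independent under both $G$ and $M$. The readout is
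$$\phi_i=\chi_i+(1-c_i)\psi_i .$$

Under $M$, the pair $(c,\chi)$ has the stationary law of $\hat P$, which is a mixture of the rows of $\hat P$. For fixed $\psi$, each row is invariant under the translation of $\chi_i$ by $\psi_i$ at the sites where $c_i=0$. So $\phi$ has the law of $\chi$, which is $\pi$.

Under $G$, the pairs $(c_i,\chi_i)$ are independent and identically distributed. Given $\psi$, the $\phi_i$ are therefore independent with laws $\Lambda(\psi_i,\cdot)$, for a stochastic matrix $\Lambda$ on $B$. By 7.1, $\Lambda$ tends to the identity as $\varepsilon\to0$.

Choose a matrix $\Gamma$ as in §7, so close to the identity that $\tilde f_i=(\Gamma^{-2})^{\otimes N_i}f_i\ge\delta/2$ for all $i$. For a family $y_j=(y_{ji})$ of letters indexed by the sites $i$ with $j\in N_i$, put
$$g_j(\psi_j,y_j)=\sum_{a\in B}\Lambda^{-1}(a,\psi_j)\prod_{i\,:\,j\in N_i}\Gamma(a,y_{ji}).$$
We fix $\varepsilon$, depending only on the type, so small that $\Lambda$ is invertible and $g_j\ge\frac12(\eta/|B|)^\Delta$ for all $j$.

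The second machine has, at each site $j$, one neuron with state $(\psi_j,y_j)$. It also has, at each site $i$, one neuron with state $y'_i=(y'_{ji})_{j\in N_i}$. Its Gibbs weight is
$$\prod_jg_j(\psi_j,y_j)\ \prod_i\Big[\tilde f_i(y'_i)\prod_{j\in N_i}\Gamma(y_{ji},y'_{ji})\Big]. \tag{8.2}$$
This machine is local and of order two.

To find the law of $\phi$ under $G$, multiply (8.2) by $\prod_j\Lambda(\psi_j,\xi_j)$ and sum. The sum over $\psi_j$ replaces $g_j$ by $\prod_i\Gamma(\xi_j,y_{ji})$. The sums over $y$ and $y'$ then give $\prod_if_i(\xi_{N_i})$. So $\phi$ has law $\mu$. ∎

## 9. MACHINES ON THE LINE

Let $A$ be finite, and consider on $A^{\mathbf Z}$ the formal energy
$$U(x)=\sum_{i\in\mathbf Z}J(x_{i-1},x_i,x_{i+1}),\qquad J:A^3\to\mathbf R. \tag{9.1}$$
Its Gibbs measure is unique, as for every finite-range energy on the line. Formula (2.1) defines a Feller kernel $Q$ on $A^{\mathbf Z}$.

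A *positive automaton on the line* has $I=\mathbf Z$, $N_i=\{i-1,i,i+1\}$, and the same positive matrix $p_i$ at every site.

**9.2. PROPOSITION.—** *Every positive automaton $P$ on the line is emulated by an energy (9.1), with some delay and a readout of the form $\phi_i(x)=\varphi(x_{i-1},x_i,x_{i+1})$. The images under $\phi$ of the stationary distributions of $Q$ are exactly the stationary distributions of $P$.*

*Proof.—* The arguments of §§3, 5, 6 and 7 are local, and apply to infinite relay machines in which each neuron lies in finitely many cliques. Use the same two modules at every site, with colours written $-1,0,1$. In broadcast module $j$, give the outputs carrying $\xi_{ji}$ the colour $i-j$. Give all other inputs and outputs the colour 0.

Put a neuron of colour $c$ in a module of index $j$ at position $j+c$. Neurons that are identified receive the same position, and each triple occupies three consecutive positions. Merging the neurons at each position, as in Lemma 3.7, gives (9.1) and the form of $\phi$. By (2.4), stationary distributions of $Q$ are mapped to stationary distributions of $P$.

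For the converse, number the levels from 0 to $d$ in broadcast modules and from $d$ to $2d$ in update modules, modulo $\tau=2d$. Give each clique the level of its head. The readout depends only on activities of level 0. By Proposition 5.1, the activities of level $j+1$ at time $n+1$ are functions of those of level $j$ at time $n$ and of fresh noise. Call $R_j$ the corresponding kernel, with $j$ taken modulo $\tau$.

Let $\pi$ be stationary for $P$. Choose a law $\nu_0$ for the activities of level 0 under which the readout has law $\pi$. By 3.6, we may choose $X^0$ so that its activities of level $j$ have law $\nu_0R_0\cdots R_{j-1}$, for each $0\le j<\tau$.

Given $n$, take $0\le j<\tau$ such that $\tau$ divides $n+j$. The activities of level 0 at time $n$ have law $\nu_0R_0\cdots R_{n+j-1}$. So $\phi(X^n)$ has law $\pi P^{(n+j)/\tau}=\pi$, for every $n$. Any limit point of the Cesàro means of the laws of $X^n$ is stationary for $Q$ and has image $\pi$. ∎

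Gács [Ga] proved that there is a positive automaton on the line with more than one stationary distribution. Apply Proposition 9.2 to it. The same construction on a ring gives a finite machine, to which Proposition 4.1 and Lemma 3.7 apply. We obtain the following result.

**9.3. THEOREM.—** *There is an energy (9.1) whose synchronous dynamics has more than one stationary distribution, while its sequential dynamics on a ring of $N$ neurons mixes in $O(\log N)$ sweeps.*

We next give a precise sense to the remark in [Az] that $M$ is in general not explicit. Say that a distribution on $A^{\mathbf Z}$ *has a finite transfer matrix* if there are finite square matrices $(L_a)_{a\in A}$ and vectors $u,v$ such that, for all $n$ and all letters,
$$\operatorname{Prob}[x_0=a_0,\dots,x_n=a_n]=u^{\top}L_{a_0}\cdots L_{a_n}v .$$
Gibbs measures of translation-invariant finite-range energies have this form, and so do their images under translation-invariant local maps. For a pairwise energy of this kind, (2.2) defines a finite-range Gibbs measure on two copies of the line. Its marginal is a synchronous equilibrium with a finite transfer matrix.

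**9.4. THEOREM.—** *There is an energy (9.1) such that no stationary distribution of its synchronous dynamics has a finite transfer matrix.*

*Proof.—* We use the aggregation model of [T.N.T.] taken modulo 2, together with the recurrence for intervals that goes with it. The letters are pairs of bits $(\xi_i,r_i)$. At each step the $r_i$ are redrawn as independent fair bits, and
$$\xi'_i=\xi_i(1-r_i)\oplus\xi_{i-1}r_{i-1}\oplus e_i ,$$
where the $e_i$ are independent Bernoulli variables with parameter $\frac14$. This is a positive automaton on the line. Take the energy given by Proposition 9.2, and any stationary distribution of $Q$.

Under its image, the $r_i$ are independent fair bits, independent of $\xi$. Put $f(i,n)=E(-1)^{\xi_{i+1}+\dots+\xi_{i+n}}$, so that $f(i,0)=1$. For $n\ge1$, the parity of $\xi'$ on the interval $(i,i+n]$ is the parity of $\xi$ on $(i-r_i,\ i+n-r_{i+n}]$, plus $n$ of the bits $e_j$. Hence
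$$f(i,n)=2^{-n-2}\big[f(i,n-1)+f(i,n)+f(i-1,n)+f(i-1,n+1)\big].$$
With the boundary values $f(i,0)=1$, the right side is a contraction for the supremum norm. The bounded solution is thus unique, and so it does not depend on $i$. We get
$$f(0)=1,\qquad f(n)=2^{-n-2}\big[f(n-1)+2f(n)+f(n+1)\big]\quad(n\ge1). \tag{9.5}$$

Let $g(n)=\sup_{m\ge n}|f(m)|$. By (9.5), $g(n)\le2^{-n}g(n-1)$, so $F(z)=\sum f(n)z^n$ is an entire function. It is not a polynomial: if $n$ were the last index with $f(n)\neq0$, equation (9.5) would fail at $n+1$.

On the other hand $f(n)=E\prod_{i=1}^nH(x_{i-1},x_i,x_{i+1})$ for a fixed function $H$. Suppose that the distribution had a finite transfer matrix. By keeping track of the last two letters, we could write $f(n)=\tilde u^{\top}\tilde L^n\tilde v$ with a finite matrix $\tilde L$, and $F$ would be rational. An entire rational function is a polynomial, which is a contradiction. ∎

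This argument uses the exactness of the emulation. An approximation of the transition probabilities would not give (9.5).

## 10. DELAYS IN SYNCHRONOUS LEARNING

In the learning scheme of [Az], a *score* $\lambda(X^n)$ is computed from the response units and sent to all cliques. Each clique estimates its partial derivative of $\ell=\sum_xM(x)\lambda(x)$ from this score and from its own neighbourhood. We take no data units, so that any nonnegative function of the response units which has a zero is a score.

At order at most two, differentiating (2.2) gives, at equilibrium,
$$\frac{\partial\ell}{\partial w_C}=-\operatorname{cov}\big[\lambda(X^0),\tilde a_C(X^0,X^1)\big]. \tag{10.1}$$
Two successive instants thus suffice, however far $C$ is from the response units. One might hope that the infinite series of [Az, Theorem 8.21] could be replaced by a similar formula at higher orders. This is impossible.

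**10.2. THEOREM.—** *For every $k\ge2$ there are a machine of order three, a clique $C$, and two scores $\lambda_+,\lambda_-$ with values in $[0,2]$, which satisfy (i) and (ii) below. The machine has $O(k)$ neurons, each with at most eight states and in at most three cliques. Its activities lie in $\{0,1\}$ and its weights are $O(\log k)$.*

*(i) Let $W$ be the set of neurons within distance $k$ of $C$. At synchronous equilibrium, the law of $\big(X^n_W,\lambda_\pm(X^n)\big)_{0\le n\le k}$ is the same for both signs.*

*(ii) The expected scores satisfy $\partial\ell_-/\partial w_C=-\,\partial\ell_+/\partial w_C\ge3/64$.*

*Proof.—* Put $L=3k+4$. Build a relay machine with two neurons at each level $0,\dots,L$. The neurons $s_1,s_2$ at level 0 head singletons of noise level $\frac14$. Every other neuron heads one triple, of noise level $\varepsilon=1/(128L)$, whose tails are the two neurons of the preceding level. A clique has the level of its head.

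Let $C=\{s_1\}$, and let $C^*$ be a triple of level $L$. Add a disjoint copy of the machine, in which $C^{**}$ corresponds to $C^*$, and put
$$\lambda_\pm=1\pm(J_{C^*}-J_{C^{**}}).$$

We first construct the stationary chain. Take independent noise bits $\beta^n$ for all $n\in\mathbf Z$. Going up the levels, Proposition 5.1 defines a stationary sequence of activity vectors $j^n$, and $j^n$ depends only on noise bits prior to time $n$. Let $X^0$ have activities $j^0$ and fair free bits, independent of each other and of all the noise. Run the chain with $\beta^0,\beta^1,\dots$

Fix the noise. On the set of configurations with activities $j^0$, the update translates head bits by constants, by (3.4). It translates the other bits by functions of the head bits, by (3.5). So it maps this set injectively into the set of configurations with activities $j^1$, which has the same cardinal. The free bits of $X^1$ are therefore again uniform and independent of the noise, and the chain is stationary.

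The set $W$ consists of levels 0 to $k$ of the first copy. By 3.6, (3.4), (3.5) and Proposition 5.1, the sequence $(X^n_W)_{0\le n\le k}$ is a function of the free bits of $X^0$ and of noise bits of levels at most $k+1$ and times at least $-k-2$.

The activity $J_{C^*}(X^n)$ is a function of the noise alone, and uses level $j$ only at times at most $n-L+j$. For $n\le k$ and $j\le k+1$, these times are at most $-k-3$. The three sequences $X^n_W$, $J_{C^*}(X^n)$ and $J_{C^{**}}(X^n)$, for $0\le n\le k$, are therefore independent. The last two have the same law, and exchanging them proves (i).

For (ii), let $\alpha_z$ be the conditional expectation of $J_{C^*}(X^L)$ given $Z^0_{s_1}=z$. It does not depend on $w_C$. The flip $Z^0_{s_1}$ has parameter $\theta=2\varepsilon_C(1-\varepsilon_C)$, so
$$E\,J_{C^*}=\theta\alpha_1+(1-\theta)\alpha_0 .$$
At most $8L$ noise bits of triples enter $J_{C^*}(X^L)$. If they all vanish, it equals $Z^0_{s_1}Z^0_{s_2}$, and $Z^0_{s_2}$ has parameter $\frac38$. Hence $\alpha_1-\alpha_0\ge\frac38-16L\varepsilon=\frac14$. Finally $d\theta/dw_C=-\frac3{16}$ at $\varepsilon_C=\frac14$, and $E\,J_{C^{**}}$ does not depend on $w_C$. This proves (ii). ∎

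**10.3. Interpretation**

Consider a rule which changes $w_C$ by the time average of a fixed function of the score and of the neurons within distance $k$ of $C$, observed over $k+1$ successive instants. At equilibrium its mean update is the same for the two tasks of Theorem 10.2. For at least one of them, this update is not in the direction of descent. So a local rule of this kind that serves all machines of order three must use a window that grows with the machine.

**10.4. Remaining questions**

The emulation uses neurons with many states and a delay $\tau>1$. We have not tried to optimize either, and the weights of the sources come from a fixed-point argument. We do not know whether every positive automaton can be emulated with $\tau=1$. Nor do we know whether exact emulation is possible with two-state neurons, which have no room for the private bits used in (3.5).
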